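# A Short Proof of the Lower Bound on the Sum Capacity of Synchronous Binary CDMA Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the general lower bound of Alishahi, Marvasti, Aref and Pad on the sum capacity of synchronous Code Division Multiple Access (CDMA) channels with binary inputs, binary signatures and additive i.i.d. noise. The proof is one application of Jensen's inequality followed by a count of the inputs at each Hamming distance. It uses no probability densities, so it holds for every noise distribution. In particular, the noiseless bound, which originally had its own derivation, follows by substitution. We also give elementary proofs of the two asymptotic lower bounds of the same authors, one for the noiseless channel and one for noise with a density.

## 1. Introduction

In a CDMA channel, $n$ users share $m$ chips, and the receiver has to separate them in the presence of noise. When both the inputs and the signatures are binary, no general closed form is known for the sum capacity of a finite system, and one relies on bounds. Our aim is to simplify the proof of the basic lower bound. We first recall the earlier work.

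The capacity region of a multiple access channel was determined by Ahlswede [2] and Liao [3]. For binary inputs, random signatures and Gaussian noise, Tanaka [4] predicted the large-system capacity by the replica method, and Korada and Macris [5] obtained rigorous bounds in the same limit.

Alishahi, Marvasti, Aref and Pad [1] treated finite $m$ and $n$. Their main result [1, Theorem 2] is a family of lower bounds, indexed by a function $q$, for i.i.d. noise with any density. Their proof expresses the mutual information through the output density and applies Jensen's inequality to a sum of likelihood ratios. It then factors each ratio over the chips and evaluates the factors by a change of variable. The noiseless bound [1, Theorem 1] is proved separately, and a limiting argument links the two. Later papers extended the bounds to other alphabets [6], near-far effects [7] and asynchronous users [8]. We know of no shorter proof of the theorem in the literature.

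The observation behind our proof is that the whole density computation evaluates the mean of a weight divided by a posterior probability. If one conditions on the output, the posterior probability cancels, and there is no need to compute it. What remains is a count that does not depend on the type of noise.

The ingredients are not new. The random signature matrix and the count by Hamming distance come from [1]. The entropy inequality, which we prove in one line, is an instance of the Donsker–Varadhan inequality [9]. Its use for bounding mutual information is well established [10]–[12], and scoring inputs by an arbitrary metric is standard in mismatched decoding [13]. In [1], the Donsker–Varadhan inequality appears only in Appendix D, to assess the choice of $q$. Our contribution is to show that the same principle yields the theorem itself.

Section 2 fixes the notation. Section 3 contains the complete proof of the main theorem, followed by its special cases. Section 4 deduces the asymptotic lower bounds, and Section 5 concludes. The upper bounds of [1] are not considered here.

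## 2. Preliminaries

### 2.1. Sum capacity

The sum capacity of a multiple access channel with input $X=[X_1,\dots,X_n]^T$ and output $Y$ is the maximum of $I(X;Y)$ over product distributions of $X$. Our inputs take finitely many values. Hence, for any type of output,

$$I(X;Y)=H(X)-H(X|Y),$$

where $H(X|Y)$ is the mean of minus the logarithm of the posterior probability of the transmitted input. Logarithms are to base 2, and $2^{-\infty}=0$.

### 2.2. Binary CDMA channels

For a signature matrix $A=[a_{ji}]\in\{\pm1\}^{m\times n}$ and an input $X\in\{\pm1\}^n$, the output is

$$Y=\frac{1}{\sqrt m}AX+N.$$

The noise entries $N_1,\dots,N_m$ are i.i.d. with distribution $\mu$ and are independent of $X$. Let $C(m,n,\mu)$ be the largest sum capacity over all signature matrices. In the noiseless case we write $C(m,n)$.

From now on, $A$ and $X$ are uniformly distributed, and $A$, $X$, $N$ are independent. A maximum is at least an average, so

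$$C(m,n,\mu)\ \ge\ I(X;Y|A)\ =\ n-H(X|A,Y). \tag{1}$$

Finally, $S_k$ denotes a sum of $k$ independent uniform signs, independent of $N_1$, with $S_0=0$.

## 3. Lower Bounds for the Sum Channel Capacity

Section 3.1 proves the general bound and applies it to Gaussian and uniform noise. Section 3.2 applies it to the noiseless channel.

### 3.1. Noisy channels

**Theorem 1 (General lower bound; [1, Theorem 2] when $\mu$ has a density):** Let $\mu$ be any distribution on $\mathbb R$, and let $q:\mathbb R\to\mathbb R\cup\{+\infty\}$ be measurable with $\mathbb E|q(N_1)|<\infty$. Then, for all $m,n\ge1$,

$$C(m,n,\mu)\ \ge\ n-m\,\mathbb E\,q(N_1)-\log\sum_{k=0}^n\binom nk M_k^{\,m},
\qquad M_k=\mathbb E\,2^{-q\left(N_1-\frac{2S_k}{\sqrt m}\right)}. \tag{2}$$

**Proof:** To each $u\in\{\pm1\}^n$ assign its posterior probability and a weight,

$$p(u)=\mathbb P(X=u\mid A,Y),\qquad w(u)=\prod_{j=1}^m 2^{-q\left(Y_j-\frac{(Au)_j}{\sqrt m}\right)}.$$

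Both are functions of $(A,Y)$. We have $\mathbb E\log p(X)=-H(X|A,Y)$ and $\mathbb E\log w(X)=-m\,\mathbb E\,q(N_1)$, and both are finite. By Jensen's inequality,

$$H(X|A,Y)-m\,\mathbb E\,q(N_1)\ =\ \mathbb E\log\frac{w(X)}{p(X)}\ \le\ \log\mathbb E\,\frac{w(X)}{p(X)}\ \le\ \log\mathbb E\sum_u w(u). \tag{3}$$

The last step holds because, given $(A,Y)$, the ratio has mean $\sum_{u:\,p(u)>0}p(u)\frac{w(u)}{p(u)}\le\sum_u w(u)$.

Now condition on $X=x$. If $u$ is one of the $\binom nk$ vectors that differ from $x$ in exactly $k$ places, then

$$Y_j-\frac{(Au)_j}{\sqrt m}\ =\ N_j-\frac{2}{\sqrt m}\sum_{i:\,u_i\ne x_i}a_{ji}u_i,\qquad j=1,\dots,m,$$

are independent copies of $N_1-2S_k/\sqrt m$. So $w(u)$ has conditional mean $M_k^{\,m}$, and $\mathbb E\sum_u w(u)=\sum_k\binom nk M_k^{\,m}$. Together with (1) and (3), this is (2). ∎

**Remark 1:** The theorem is stated in [1] for "any function $q$", and our integrability condition loses nothing. If $q$ is real valued and $\mathbb E\,q(N_1)=+\infty$, the right side of (2) is $-\infty$. If the negative part of $q(N_1)$ has infinite mean, then $M_0=\infty$ and the right side is undefined. As in [1], the bound also holds for the average of the mutual information over all signature matrices.

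**Remark 2:** When $N$ has a density $f_N$, Bayes' rule gives

$$\frac1{p(X)}=\sum_u \frac{f_N\big(N+A(X-u)/\sqrt m\big)}{f_N(N)}.$$

So the random variable to which [1] applies Jensen's inequality is $w(X)/p(X)$, written out in densities. The last step of (3) replaces the derivation of this expression and the integration of its likelihood ratios. Those were the only steps that needed a density.

**Corollary 1 ([1, Corollary 1]):** Suppose that $\mu$ has a density $f$ with finite differential entropy $h(f)$. For $\gamma>0$, let $g_\gamma(s)=\int f(s+x)f(x)^\gamma dx$. Then

$$C(m,n,\mu)\ \ge\ n-m\gamma h(f)-\log\sum_{k=0}^n\binom nk\left(\mathbb E\,g_\gamma\!\left(\frac{2S_k}{\sqrt m}\right)\right)^m .$$

**Proof:** Take $q=-\gamma\log f$ and note that $\mathbb E\,f(N_1-s)^\gamma=g_\gamma(s)$. ∎

**Example 1: Gaussian noise**

Let $N_1$ be centered Gaussian with variance $\sigma^2$, and take $q(x)=\frac{\gamma x^2}{2\sigma^2}\log e$ with $\gamma>0$. A Gaussian integral gives

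$$\mathbb E\,q(N_1)=\gamma\log\sqrt e,\qquad M_k=\frac{1}{\sqrt{1+\gamma}}\;\mathbb E\exp\left(-\frac{2\gamma S_k^2}{(1+\gamma)\sigma^2m}\right).$$

With these values, (2) is [1, Proposition 2].

**Example 2: Uniform noise**

Let $N_1$ be uniform on $[-a,a]$. Take $q=0$ on this interval and $q=+\infty$ outside it. With $\psi(s)=\max\{0,1-|s|\}$, we have $\mathbb P(|N_1-s|\le a)=\psi\big(\frac{s}{2a}\big)$, and therefore

$$C(m,n,\mu)\ \ge\ n-\log\sum_{k=0}^n\binom nk\left(\mathbb E\,\psi\!\left(\frac{S_k}{a\sqrt m}\right)\right)^m .$$

This is [1, Proposition 3] with a factor of 2 corrected. In the arXiv version, the argument of $\psi$ is twice as large. That formula would give 1 bit for $m=n=1$ and $a=2$, where the channel is equivalent to an erasure channel of capacity $1/2$.

### 3.2. Noiseless channels

Theorem 1 allows $\mu$ to be a point mass, so the noiseless case needs no separate argument and no limit.

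**Corollary 2 ([1, Theorem 1]):** For all $m,n\ge1$,

$$C(m,n)\ \ge\ n-\log\sum_{j=0}^{\lfloor n/2\rfloor}\binom n{2j}\left(\frac{\binom{2j}{j}}{2^{2j}}\right)^m .$$

**Proof:** Take $N_1=0$, $q(0)=0$, and $q=+\infty$ elsewhere. Then $M_k=\mathbb P(S_k=0)$, which is $0$ for odd $k$ and $\binom{2j}j2^{-2j}$ for $k=2j$. ∎

## 4. Asymptotic Analysis

The large-system lower bounds of [1] follow by estimating the sum in (2) by its largest term. This avoids the integral approximations and Varadhan's lemma used there.

Let $H(t)$ be the binary entropy function. The sum in (2) has $n+1$ terms, and $\binom nk\le2^{nH(k/n)}$. Hence the capacity per user, $c=C(m,n,\mu)/n$, satisfies

$$c\ \ge\ 1-\max_{0\le k\le n}\left[H\!\left(\frac kn\right)+\frac mn\big(\mathbb E\,q(N_1)+\log M_k\big)\right]-\frac{\log(n+1)}n . \tag{4}$$

**Theorem 2 (Noiseless channel; [1, Theorem 3]):** Suppose there is no noise, and let $n,m\to\infty$ with $n/(m\log n)\to\zeta\in[0,\infty)$. Then, reading $1/0$ as $\infty$,

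$$\liminf c\ \ge\ \min\left\{1,\frac1{2\zeta}\right\}.$$

See Appendix A for the proof.

**Theorem 3 (Noisy channel; [1, Theorem 4]):** Fix a noise distribution with a density, and fix $q$ as in Theorem 1. Let $n,m\to\infty$ with $n/m\to\beta\in(0,\infty)$. Then

$$\liminf c\ \ge\ 1-\sup_{t\in[0,1]}\left[H(t)+\frac1\beta\left(\mathbb E\,q(N_1)+\log\mathbb E\,2^{-q(N_1-2\sqrt{t\beta}\,Z)}\right)\right], \tag{5}$$

where $Z$ is standard Gaussian and independent of $N_1$.

See Appendix B for the proof.

## 5. Conclusion

We have derived the general lower bound of [1] from the single chain of inequalities (3) and a count by Hamming distance. The posterior probabilities cancel without being computed, so one proof covers continuous, discrete and zero noise.

The gap between $I(X;Y|A)$ and the bound is exactly the slack in (3). A natural direction for future work is to reduce it with weights that are not products over the chips but whose means can still be evaluated.

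## Appendix A

**Proof of Theorem 2:** Take $q$ as in Corollary 2. Then $M_k\le k^{-1/2}$ for $k\ge1$. Indeed, $M_k=0$ for odd $k$, and

$$M_{2j}^2=\prod_{i=1}^j\left(\frac{2i-1}{2i}\right)^2\le\prod_{i=1}^j\frac{2i-1}{2i+1}=\frac1{2j+1}.$$

We separate small and large distances, as in the coin-weighing argument of Erdős and Rényi [14]. Fix $0<\delta<1/2$. The bracket in (4) is at most $H(\delta)$ for $k\le\delta n$, and at most $1-\frac m{2n}\log(\delta n)$ for $k>\delta n$. Since $\frac m{2n}\log(\delta n)\to\frac1{2\zeta}$,

$$\liminf c\ \ge\ \min\left\{1-H(\delta),\frac1{2\zeta}\right\}.$$

Now let $\delta\to0$. ∎

## Appendix B

**Proof of Theorem 3:** Let $f$ be the noise density, and suppose first that $q$ is bounded below. The function

$$\varphi(s)=\mathbb E\,2^{-q(N_1-s)}=\int f(x+s)\,2^{-q(x)}\,dx$$

is then bounded, and it is continuous because translation is continuous in $L^1$. Also $\varphi(0)>0$.

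Let $k$ attain the maximum in (4). Pass to a subsequence along which $c$ tends to its lower limit and $k/n$ tends to some $t\in[0,1]$. The characteristic function of $S_k/\sqrt m$ is $\cos^k(\theta/\sqrt m)$, which tends to $e^{-t\beta\theta^2/2}$. So $S_k/\sqrt m$ converges in distribution to $\sqrt{t\beta}\,Z$, including when $t=0$. It follows that

$$M_k=\mathbb E\,\varphi\!\left(\frac{2S_k}{\sqrt m}\right)\ \longrightarrow\ \mathbb E\,\varphi\big(2\sqrt{t\beta}\,Z\big)>0.$$

Taking the limit in (4) gives (5).

For general $q$, apply this case to $q_L=\max\{q,-L\}$. Since $2^{-q_L}\le2^{-q}$, we obtain (5) with $\mathbb E\,q_L(N_1)$ in place of $\mathbb E\,q(N_1)$. By dominated convergence, $\mathbb E\,q_L(N_1)\to\mathbb E\,q(N_1)$ as $L\to\infty$. ∎
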